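# Stop or Slow Down? The Achievable Regret of Online Model Selection with Costly Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed language model improves as it is finetuned, but every step has a price, the gains shrink, and they are seen only through noisy rewards. An operator must decide both which model to serve and whether to keep training it. Regret bounds for rising bandits address the first decision. We study the two together, for arbitrary nondecreasing concave learning curves and a known horizon $T$.

Let $L$ be the learning cost of an oracle that knows the curve: its training bill plus the reward it loses by not being fully trained. For one model at a fixed price, a concave 1-Lipschitz regret bound $\varphi(L)$ between $\sqrt T$ and $o(T^{2/3})$ is achievable up to constants if and only if $\int_0^L\varphi(x)^{-3}dx=O(\varphi(L)/(LT))$ uniformly in $L$. In particular, total cost $(1+\varepsilon)L+O(\sqrt T/\varepsilon)$ is achievable without knowing $L$, and this trade-off is optimal. The algorithm must pause and resume training: a rule that stops once needs an additive $T^{2/3}$ even to come within a constant factor of the oracle. The guarantees extend to $K$ models when the best one is separated from the rest. Without separation, we determine the different trade-off that applies, up to logarithmic factors.

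## 1 Introduction

An organization choosing among large language models (LLMs) cannot compare them by their present quality alone. A small local model may overtake a hosted one after finetuning, and a model that is still improving may no longer be worth the price of improving it. Xia et al. [21] formulate this choice as a bandit problem with rewards that increase and then converge. Their TI-UCB algorithm detects convergence by comparing predictions from two consecutive windows.

The economic question behind that work is left to its experiments. Prices appear there but not in the regret analysis, and finetuning is ended by a patience rule after 100 steps without sufficient improvement. The underlying problem is delicate. A step of price $m$ pays for itself if it raises the mean reward by about $m/T$, which is far below the noise. Training until convergence is evident wastes steps. Pausing to measure the model postpones every later improvement.

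We determine how well these two losses can be balanced. Our contributions are as follows.

- **An algorithm.** PACE (Pause And Compare, then Escalate) slows training when improvement becomes hard to see. It takes a target regret bound as input and has a guarantee on every concave learning curve (Theorem 1).
- **A characterization.** A matching lower bound yields an integral test for which regret bounds are achievable, with no logarithmic loss (Theorems 2 and 3).
- **A separation.** Every rule that trains continuously and then stops for good is polynomially worse than PACE (Theorem 4).
- **Model selection.** The single-model guarantee holds for $K$ models when the best one is separated (Corollary 2). Without separation, we give upper and lower bounds that match up to logarithmic factors at fixed prices (Theorem 5).

## 2 Related Work

### 2.1 Online Model Selection

Model selection has been studied as a rested bandit with rising rewards [6, 10, 16, 21]. For concave curves, regret $\tilde O(T^{2/3})$ is possible under conditions on the increments [16], although the worst case is linear [9]. Linear curves have minimax regret $\tilde\Theta(K^{3/5}T^{4/5})$ [2]. In these models every pull trains the arm for free, so there is no decision about whether to train.

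That decision is the subject of progressive sampling [17] and of cost-benefit stopping based on learning curves [15, 20]. Digalakis et al. [8] study when to stop collecting data and switch to a challenger model, and derive the oracle's stopping scale for power-law curves. These procedures choose a final stopping time. To our knowledge, matching regret bounds were not known when training can be paused while the model continues to serve.

### 2.2 Monotone Bandits and Adaptation

The closest technical work concerns bandits whose actions must be monotone in time. Chen [7] and Jia, Li and Ravi [11] obtain the rate $\tilde\Theta(T^{3/4})$ for unimodal Lipschitz rewards. Salem, Gupta and Kamble [19] obtain $\tilde O(\sqrt T)$ under smoothness and strong concavity. Our lower bound uses the idea of [7, 11] that hard instances agree until an unknown turning point. We make the spacing of these points depend on the regret bound being tested, and we account for the fact that training itself takes time.

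Trade-offs between the regrets on different instances were characterized for stationary bandits by Lattimore [12]. A quadratic price for adaptation, like the one in Theorem 5, also appears in selection among bandit algorithms [1, 14].

PACE builds on the two-window comparison of [21] and on tests of power one [18]. Retesting with larger samples after an apparent failure is also used in streaming best-arm identification [3]. Here a retest consumes further training steps, so its windows must eventually shrink as its accuracy grows.

## 3 Problem Formulation

### 3.1 Online Model Selection

There are $K$ models and a known horizon $T$. Model $i$ has a known price $m_i\in(0,1]$ and an unknown nondecreasing concave curve $\mu_i:\{0,1,\dots\}\to[0,1]$. Write $c_i$ for its limit and $\delta_{i,n}=\mu_i(n)-\mu_i(n-1)$ for its increments. Its *checkpoint* $n_i(t)$ is the number of finetuning steps it has received before round $t$. Each round has three parts.

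**Model Selection.** The agent serves a model $A_t$.

**Reward Observation.** The $j$th time model $i$ is served at checkpoint $n$, the agent observes $X_{i,n,j}$. These variables are independent and 1-sub-Gaussian, with means $\mu_i(n)$. Our lower bounds use Gaussian rewards of variance 1.

**Model Finetuning.** The agent chooses $F_t\in\{0,1\}$. If $F_t=1$, it pays $m_{A_t}$ and the checkpoint of $A_t$ increases by one.

Each step is charged once. This differs from the experimental reward of [21], which subtracts the accumulated price again in every later round.

### 3.2 Regret and Learning Cost

The payoff is $\sum_{t\le T}[\mu_{A_t}(n_{A_t}(t))-m_{A_t}F_t]$. Step $n$ of a model cannot be taken before that model has been served $n$ times. Hence the best payoff from serving model $i$ for $t$ rounds is
$$V_i(t)=t\mu_i(0)+\sum_{n\ge1}\big((t-n)\delta_{i,n}-m_i\big)^+ .$$
It is attained by taking the profitable steps immediately. Since $V_i$ is convex and $V_i(0)=0$, we have $V_i(t)\le tV_i(T)/T$. An oracle therefore uses a single model, as in the cost-free setting [10]. We define
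$$R=\max_iV_i(T)-\mathbb E[\text{payoff}].$$

The *learning cost* of model $i$ is the oracle's shortfall relative to receiving that model fully trained for free:
$$L_i=Tc_i-V_i(T)=\sum_{n\ge1}\min\{T\delta_{i,n},\,m_i+n\delta_{i,n}\}\ \ge\ \sum_{n\ge1}\min\{T\delta_{i,n},m_i\}.\tag{1}$$
A model that converges after $\nu$ steps has $L_i\le(1+m_i)\nu$. If $c_i-\mu_i(n)\asymp n^{-\rho}$ and the price is fixed, then $L_i\asymp T^{1/(1+\rho)}$.

When $K=1$ we drop the index and write $L$ or $L(\mu)$. The agent's own expected shortfall is then $L+R$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4 Proposed Method

In this section $K=1$. Put
$$\theta=m/T,\qquad Z=(mT^2)^{1/3}.$$
A *profile* is a nondecreasing, concave, 1-Lipschitz function $\varphi:[0,\infty)\to[\sqrt T,\infty)$. It specifies the regret $\varphi(L)$ that we aim for on curves of learning cost $L$.

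### 4.1 PACE Algorithm

Let $y_t=m-(T-t)\delta_{n(t)+1}$ be the net loss from finetuning in round $t$. It is nondecreasing in $t$. Let $n^*=\#\{n:(T-n)\delta_n>m\}$ be the oracle's number of steps, so that $mn^*\le L$ by (1).

**Lemma 1.** *For every policy,*
$$R=\mathbb E\sum_{t:F_t=1}y_t^+\;+\;\mathbb E\sum_{t:F_t=0}d_t,\qquad\text{where }\ 0\le d_t\le n^*\delta_{n(t)+1}\mathbf 1\{y_t<0\}.$$

We call the first sum the *waste* and the second the *delay loss*. PACE controls both by running tests, called audits, on predetermined intervals of checkpoints. We define it for $T$ above an absolute constant $T_0$. For smaller $T$, any policy satisfies our upper bound because $R\le2T$.

#### 4.1.1 Audit Schedule

Epoch $e\ge0$ consists of the checkpoints in $[2^e,2^{e+1})$. Set $x_e=m2^e$, and let $\ell_e$ be the largest power of two not exceeding $\varphi(x_e)/(2m)$. Then
$$\ell_e>\frac{\varphi(x_e)}{4m}\ge\frac{\sqrt T}4,\qquad \ell_e\le\ell_{e+1}\le2\ell_e.\tag{2}$$
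Level $k\ge0$ is *present* in epoch $e$ if $8^k\ell_e\le2^e$. For each present level, partition the epoch into intervals of length $8^k\ell_e$. Each interval carries an audit with *tolerance* $\eta_k=16^{-k}/2$.

Short audits catch an abrupt plateau. Long audits catch steps that are only slightly unprofitable.

#### 4.1.2 Convergence Detection

An audit of length $\ell$ and tolerance $\eta$ has stages $r=-J,\dots,J$, where $J=\lceil\log_2T\rceil$. Their parameters are
$$z_r=|r|+3,\qquad b_r=\Big\lfloor\frac{\ell}{2z_r^2}\Big\rfloor,\qquad \sigma_r=2^{-r}\eta\theta,\qquad u_r=\Big\lceil\frac{2}{\sigma_r^2b_r^3}\Big\rceil .$$
The stages occupy consecutive blocks of $2b_r$ checkpoints from the start of the interval. They fit because $\sum_rz_r^{-2}<1$.

Stage $r$ uses the first $u_r$ rewards at each of its checkpoints. Its slope estimate $\hat s_r$ is the average reward in the second half of its block minus the average in the first half, divided by $b_r$. If the stage begins in round $t_r$, it *passes* when
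$$(T-t_r)(\hat s_r-z_r\sigma_r)\ge(1-\eta)m.\tag{3}$$
A pass closes the audit, and a failure starts the next stage. Overlapping audits share rewards.

> **Algorithm 1: PACE**
>
> **Input:** horizon $T$, price $m$, profile $\varphi$.
>
> For checkpoints $n=0,1,2,\dots$, until $T$ rounds have been used:
> 1. Start stage $-J$ of every audit whose first checkpoint is $n$.
> 2. Let $u$ be the largest $u_r$ among running stages, or 1 if none is running.
> 3. Serve the model for $u$ rounds, and finetune only in the last of them.
> 4. For each running stage that ends at $n$, close its audit if (3) holds. Otherwise start its next stage at $n+1$.

Stage $-J$ requires no pause, and stage $J$ cannot finish within the horizon (Appendix A.2). Each round without finetuning is charged to one stage attaining the maximum in Line 2.

**Proposition 1.** *Suppose an audit of tolerance $\eta$ begins in a round $t$ with $y_t\ge\eta m$. Conditionally on the rewards at earlier checkpoints, PACE gets past this audit with probability at most $1/4$.*

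**Proposition 2.** *The expected delay loss charged to an audit of length $\ell$ and tolerance $\eta$ is at most $Cn^*/(\theta\eta^2\ell^2)$. The total expected delay loss in epochs with $\varphi(x_e)>Z\ln T$ is at most 1.*

Lemma 1 and both propositions are proved in Appendix A.

### 4.2 Regret Upper Bound of PACE

For a positive nondecreasing function $\psi$, define
$$I_\psi(L;z)=LT\int_0^L\frac{\mathbf 1\{\psi(x)\le z\}}{\psi(x)^3}\,dx .$$

**Theorem 1.** *For every profile $\varphi$ and every curve with learning cost $L$, PACE satisfies*
$$R\le C\big(\varphi(L)+I_\varphi(L;Z\ln T)\big).$$

**Remark.** The integral has a direct interpretation. After spending $x$, the agent can afford to waste $\varphi(x)$, so it must test once per $\varphi(x)$ of further spending. Each test must detect a reward change of about $\varphi(x)/T$, which takes $(T/\varphi(x))^2$ observations. The total pause is thus $T^2\int\varphi^{-3}$, and each paused round costs about $L/T$ on a curve near break-even. Once $\varphi(x)$ exceeds roughly $Z$, the training rounds supply enough observations without a pause. The proof is in Appendix B.

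### 4.3 Matching Lower Bound

**Theorem 2.** *Let $\psi\ge1$ be nondecreasing and let $0<L\le mT$. Suppose a policy has $R\le\psi(L(\mu))$ on every curve with $L(\mu)\le L$. Then*
$$\psi(L)\ge L/400\qquad\text{or}\qquad I_\psi(L;Z/32)\le C\psi(L).$$

Together, the two bounds give our main result.

**Theorem 3 (Integral test).** *Let the price $m$, a bound $L_0\le mT$ and a profile $\varphi$ depend on $T$, with $\varphi(L_0)=o(Z)$. There are policies with regret $O(\varphi(L(\mu)))$, uniformly over curves with $L(\mu)\le L_0$, if and only if*
$$\sup_{0<L\le L_0}\ \frac{LT}{\varphi(L)}\int_0^L\frac{dx}{\varphi(x)^3}=O(1).$$
*Whenever such policies exist, PACE is one of them.*

Theorems 2 and 3 are proved in Appendix C.

## 5 Consequences for Model Selection

We use these results to answer three questions.

- **RQ1.** How close can an agent come to an oracle that knows the learning curve?
- **RQ2.** Could a better early-stopping rule do as well?
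- **RQ3.** What changes when the agent must also choose the model?

### 5.1 Matching the Oracle

**Corollary 1.** *Let $K=1$.*

*(a) For each $\varepsilon\in(0,1]$, one policy has $R\le\varepsilon L+C\sqrt T/\varepsilon$ on all curves.*

*(b) If a policy has $R\le\alpha L+\beta$ on all curves, where $0<\alpha<1/800$ and $1\le\beta\le\min\{Z/64,\alpha mT\}$, then $\alpha\beta\ge\sqrt T/C$.*

*(c) For large $T$ and $\sqrt T\le\bar L\le m^{2/3}T^{5/6}$, the minimax regret over curves with $L\le\bar L$ is $\Theta(T^{1/4}\bar L^{1/2})$, with absolute constants.*

*Proof.* (a) The profile $\varphi(x)=\varepsilon x+\sqrt T/\varepsilon$ has $T\int_0^\infty\varphi^{-3}=\varepsilon/2$. Apply Theorem 1 and rescale $\varepsilon$.

(b) Apply Theorem 2 with $\psi(x)=\alpha x+\beta$ and $L=\beta/\alpha$. Its first alternative fails, and its second gives $L^2T/(2\beta)^3\le2C\beta$.

(c) For the upper bound, take $\varphi\equiv T^{1/4}\bar L^{1/2}$. For the lower bound, Theorem 2 with constant $\psi$ gives $C\psi\ge\min\{\bar L,Z,T^{1/4}\bar L^{1/2}\}$. The last term is the smallest in the stated range. ∎

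**Answer to RQ1.** With $\varepsilon=1/\ln T$, the agent's shortfall is $(1+o(1))L$ whenever $L\gg\sqrt T\ln T$. At a fixed price, this covers every concave curve with $c-\mu(n)\asymp n^{-\rho}$ and $0<\rho<1$. The policy needs neither the exponent nor a parametric form.

### 5.2 Stopping Rules

A *stopping rule* finetunes in every round until a data-dependent, possibly randomized time, and never afterwards. The patience rule of [21] is an example.

**Theorem 4.** *Let $K=1$. Suppose a stopping rule has regret at most $B$ on the constant curve $1/2$, where $1\le B\le Z/32$. For every $\bar L\in[100B,mT]$, there is a curve with $L\le\bar L$ on which*
$$R\ge C^{-1}\min\{mT,\ \bar L\,(Z/B)^{3/2}\}.$$

The proof is in Appendix C.3.

**Answer to RQ2.** No. At a fixed price, Corollary 1 and Theorem 4 give the following comparison. The second row uses Theorem 4 with $B=\beta$ and $\bar L=100\beta$.

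| Quantity | PACE | Every stopping rule |
|---|---|---|
| Worst regret over $L\le\bar L$, in the range of Corollary 1(c) | $O(T^{1/4}\bar L^{1/2})$ | $\Omega(\min\{\bar L,T^{2/3}\})$ |
| Additive term $\beta$ in a guarantee $R\le O(L)+\beta$ | $O(\sqrt T)$ | $\Omega(T^{2/3})$ |

Moreover, a stopping rule that spends only $O(\sqrt T)$ on an already converged model has *linear* regret on some curve with $L=O(T^{3/4})$. PACE meets the same spending bound and has regret $O(T^{3/4})$ on all such curves.

### 5.3 Selection Among Several Models

Given a profile with $\varphi(0)\le T/4$, put $n_0=\lfloor\varphi(0)/K\rfloor$. Finetune each model for $n_0$ rounds and then serve it frozen for $n_0$ rounds. Run PACE, for the remaining horizon, on the model with the best frozen average.

**Corollary 2.** *Suppose $c_1-c_i\ge\Delta>0$ for all $i\ne1$. If $n_0\ge16\Delta^{-2}\ln(KT)$ and $\mu_1(n_0)\ge c_1-\Delta/2$, then the bound of Theorem 1 holds with $L=L_1$ and $m=m_1$.*

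Since $\varphi(0)\ge\sqrt T$, these conditions hold for all large $T$ on every fixed instance with a unique best limit. The policy does not need to know $\Delta$.

Without separation, the agent may have to discard a model that looks worse but is still improving too slowly to detect. This leads to a different trade-off.

**Theorem 5.** *Let $2\le K\le T$, $m=\min_im_i$ and $L=\max_iL_i$.*

*(a) For every $B\ge\sqrt{T/K}$, one policy satisfies, on all instances,*
$$R\le\frac{C\ln^2T}{m}\Big(KB+KL+\frac{TL^2}{B^3}\Big).$$

*(b) Suppose all prices equal $m$, and a policy has regret at most $KB$ whenever all curves are constant, where $B\ge1$. For every $\bar L\in[8B,T/8]$, there is an instance with $L\le\bar L$ on which*
$$R\ge\frac mC\min\Big\{T,\ K\bar L+\frac{T\bar L^2}{B^3}\Big\}.$$

For $L<8B$, the term $KB$ dominates in (a), up to a constant. The condition $B\gtrsim\sqrt{T/K}$ is forced by the stationary bandit lower bound [13, Theorem 15.2]. Both results of this subsection are proved in Appendix D.

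**Answer to RQ3.** When the best model is separated, selection does not change the order of the guarantee. Otherwise, at fixed prices and up to logarithmic factors, the best guarantee of a policy is determined by the regret $KB$ it accepts on models that have already converged.

## 6 Conclusion

We characterized the achievable regret bounds for costly finetuning by an integral test and gave an algorithm that attains all of them. It slows training gradually, which is polynomially better than any rule that stops once.

The results assume concave curves, a known horizon and known prices. The constants are large, and we have not evaluated PACE empirically. The cutoffs in Theorems 1 and 2 differ by a logarithmic factor, and Theorem 5 does not determine the dependence on vanishing prices.

# Appendix

Appendix A analyzes a single audit, and Appendix B combines the audits. Appendix C proves the single-model lower bounds. Appendix D treats several models.

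## A Theoretical Analysis

### A.1 Proof for Regret Decomposition

*Proof of Lemma 1.* The payoff equals $T\mu(0)-\sum_tF_ty_t$. Define
$$U(t,n)=\sum_{j\ge1}\big((T-t-j+1)\delta_{n+j}-m\big)^+ .$$
Then $U(1,0)=V(T)-T\mu(0)$ and $U(T+1,\cdot)=0$. Telescoping gives
$$R=\mathbb E\sum_t\big[U(t,n(t))-U(t+1,n(t+1))+F_ty_t\big].$$
If $F_t=1$, the summand is $(-y_t)^++y_t=y_t^+$. If $F_t=0$, call the summand $d_t$ and write $n=n(t)$. Then
$$0\le d_t\le\sum_{j\ge1}\delta_{n+j}\mathbf 1\{(T-t-j+1)\delta_{n+j}>m\}.$$
Every indicator vanishes unless $y_t<0$. Since $t\ge n+1$, a nonzero indicator also requires $n+j\le n^*$. There are thus at most $n^*$ nonzero terms, each at most $\delta_{n+1}$. ∎

### A.2 Proof for Convergence Detection

Fix an audit in epoch $e$. Each $\hat s_r$ is a fixed linear function of the reward variables in its block, so it is defined even if the stage is never run. If the block starts at checkpoint $a$, the mean of $\hat s_r$ is
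$$s_r=\frac1{b_r^2}\sum_{j=0}^{b_r-1}\big(\mu(a+b_r+j)-\mu(a+j)\big)\in[\delta_{a+2b_r-1},\ \delta_{a+1}].$$
Its sub-Gaussian variance proxy is $2/(u_rb_r^3)\le\sigma_r^2$.

For $T\ge T_0$, (2) gives $\ell\ge2z_J^2$ and hence $b_r\ge\ell/(4z_r^2)$. At level $k$ we have $\eta^2\ell^3=2^k\ell_e^3/4$. Using (2) again,
$$\sigma_r^2b_r^3\ge\frac{4^{-r}}{2^{14}z_r^6}\Big(\frac{\varphi(x_e)}Z\Big)^3.\tag{4}$$
At $r=-J$ the right side is at least $T^{3/2}/(2^{14}z_J^6)\ge2$, so $u_{-J}=1$.

An audit that can be reached has $\ell\le2^e\le T$, and $\sigma_J\le T^{-2}$. Its stage $J$ needs $2b_Ju_J\ge4/(\sigma_Jb_J)^2>T$ rounds. PACE can therefore get past an audit only by passing a stage.

*Proof of Proposition 1.* By concavity and the hypothesis, every stage that is run has $(T-t_r)s_r\le(1-\eta)m$. Passing it requires $\hat s_r-s_r\ge z_r\sigma_r$. These events are independent of the rewards at checkpoints before the audit. Their union has probability at most $\sum_r\exp(-z_r^2/2)<1/4$. ∎

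### A.3 Proof for Delay Loss

*Proof of Proposition 2.* Stage $-J$ is charged nothing. For $-J\le r<J$, the number of rounds charged to stage $r+1$ is at most
$$2b_{r+1}(u_{r+1}-1)\le\frac4{(\sigma_{r+1}b_{r+1})^2}\le\frac{256\cdot4^rz_{r+1}^4}{(\eta\theta\ell)^2}.$$
In each such round, $\delta_{n(t)+1}\le s_r$, so $d_t\le n^*s_r$.

A positive charge requires that stage $r$ failed and that $y_t<0$ in some round of stage $r+1$. The latter implies $(T-t_r)s_r>m$, and in particular $s_r>\theta$. Together with the failure of (3), it gives
$$\hat s_r-s_r<z_r\sigma_r-\eta s_r .$$
Put $\xi=\eta s_r/\sigma_r=2^rs_r/\theta$, a deterministic number. A positive charge is possible only if $\xi>2^r$, and it has probability at most $\exp(-((\xi-z_r)^+)^2/2)$. The expected charge to the audit is therefore at most
$$\frac{256\,n^*}{\theta\eta^2\ell^2}\sum_{r\in\mathbb Z}2^rz_{r+1}^4\sup_{\xi\ge2^r}\xi\exp\Big(-\frac{((\xi-z_r)^+)^2}2\Big).$$
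The supremum is always at most $z_r+1$. When $2^r\ge2z_r$, it is at most $2^r\exp(-4^r/8)$. The series converges, which proves the first claim.

Now suppose $\varphi(x_e)>Z\ln T$. By (4), $u_{r+1}>1$ requires $4^{r+1}z_{r+1}^6>2^{-15}\ln^3T$. For $T\ge T_0$ this forces $2^r\ge10\ln T$ and $2^r\ge2z_r$. A positive charge then has probability at most $\exp(-4^r/8)\le T^{-4}$. There are at most $T^2$ reachable stages, and each is charged at most $Tn^*\le T^2$. This proves the second claim. ∎

## B Proof for Regret Bound

*Proof of Theorem 1.* We bound the two sums in Lemma 1.

**Waste.** Let $\bar n=\#\{n:T\delta_n>m/2\}$, so that $\bar n\le2L/m$ by (1). Let $g$ be the first epoch with $2^g>\bar n$ and $x_g\ge\varphi(0)$. Then $x_g\le\max\{4L,2\varphi(0)\}$. Concavity and the Lipschitz property give $\varphi(x_g)\le4\varphi(L)$, and so
$$m\ell_g\le2\varphi(L).$$
Level 0 is present in epoch $g$, since $m\ell_g\le(\varphi(0)+x_g)/2\le x_g$.

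Let $Q_0$ count the steps with $y_t\ge m/2$. For $k\ge1$, let $Q_k$ count those with $\eta_km\le y_t<\eta_{k-1}m$. We claim that
$$\mathbb EQ_k\le3\Lambda,\qquad\text{where }\Lambda=8^k\ell_g.\tag{5}$$

If level $k$ is absent from epoch $g$, then $k\ge1$. Every step counted by $Q_k$ has $T\delta_n>m/2$, so $Q_k\le\bar n<2^g<\Lambda$.

Otherwise, let $e'\le g$ be the first epoch in which level $k$ is present. Note that $e'\ge1$ because $\ell_0>1$. By (2), the level-$k$ audits tile $[2^{e'},\infty)$, and each is at most twice as long as its predecessor. Those in epochs up to $g$ have length at most $\Lambda$. The initial tile $[0,2^{e'})$ also has length at most $\Lambda$, because $2^{e'-1}<8^k\ell_{e'-1}\le\Lambda$ and these numbers are powers of two.

Call a level-$k$ audit *late* if it begins in a round with $y_t\ge\eta_km$. The audit starting at $2^g$ is late if it is reached. Since $y_t$ is nondecreasing, the steps counted by $Q_k$ outside late audits all lie in a single tile inside $[0,2^g)$. There are at most $\Lambda$ of them.

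Number the late audits $q=0,1,\dots$. Audit $q$ has length at most $2^q\Lambda$. Whether a given audit is the $q$th late one is determined by rewards at earlier checkpoints. By Proposition 1, the $q$th late audit is thus reached with probability at most $4^{-q}$. Hence $\mathbb EQ_k\le\Lambda+\sum_{q\ge0}2^{-q}\Lambda$, which proves (5).

The expected waste is therefore at most
$$m\,\mathbb EQ_0+\sum_{k\ge1}\eta_{k-1}m\,\mathbb EQ_k\le3m\ell_g\Big(1+8\sum_{k\ge1}2^{-k}\Big)\le54\varphi(L).$$

**Delay loss.** If $d_t>0$, then $n(t)<n^*$. Only epochs with $x_e\le mn^*\le L$ therefore contribute. Level $k$, if present, has $2^e/(8^k\ell_e)$ audits in epoch $e$. By Proposition 2 and (2), the expected loss in that epoch is at most
$$\sum_{k\ge0}\frac{2^e}{8^k\ell_e}\cdot\frac{Cn^*256^k}{\theta\,64^k\ell_e^2}=\frac{2Cn^*2^e}{\theta\ell_e^3}\le C'LT\frac{x_e}{\varphi(x_e)^3}\le2C'LT\int_{x_e/2}^{x_e}\frac{dx}{\varphi(x)^3},$$
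where $C'$ is absolute. The intervals of integration have disjoint interiors. Summing over epochs with $\varphi(x_e)\le Z\ln T$ gives at most $2C'I_\varphi(L;Z\ln T)$. The remaining epochs contribute at most 1. ∎

## C Proofs for Lower Bounds

We use a standard consequence of the chain rule for relative entropy and Pinsker's inequality [13, Chapters 14–15].

**Fact.** Run a policy on two unit-variance Gaussian instances until a stopping time. Suppose that, on every path, the squared differences between the two means of the observed rewards sum to at most $1/4$. Then the relative entropy is at most $1/8$. The two probabilities of any event determined by that time differ by at most $1/4$.

We also use the ramps
$$\mu^{s,\nu}(n)=\tfrac12+s\min\{n,\nu\}.$$
Suppose $s\ge4m/T$ and $\nu\le T/8$. The regret on such a ramp is a sum of nonnegative losses, one for each step. Omitting a step $n\le\nu$ loses $(T-n)s-m\ge Ts/2$. Taking it in round $n+D$ loses $Ds$. Taking a step $n>\nu$ loses $m$.

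### C.1 Proof of Theorem 2

Assume $\psi(L)<L/400$. Set $s=4m/T$ and $\nu=\lfloor L/(8m)\rfloor$. Since $L>400$, we have $L/(10m)\le\nu\le T/8$. For each $a\le\nu$, the ramp $\mu^{s,a}$ takes values in $[0,1]$ and has learning cost at most $4ma\le L$.

**Cells.** Starting from $a_0=0$, define
$$\psi_j=\psi(4ma_j),\qquad h_j=\lceil4\psi_j/m\rceil\le5\psi_j/m,\qquad a_{j+1}=a_j+h_j .$$
Let $N$ be the first index with $a_N\ge\nu/4$. For $j<N$ we have $h_j\le L/(80m)\le\nu/8$, so $a_N\le\nu/2$.

Let $\mathcal J=\{j<N:\psi_j\le Z/32\}$. For $j\in\mathcal J$, put $w_j=\lfloor(2sh_j)^{-2}\rfloor$. Since $s^2h_j^3\le2000(\psi_j/Z)^3<1/16$, we have $(2sh_j)^{-2}\ge4h_j$. Therefore
$$w_j-h_j\ge\frac1{8s^2h_j^2}\ge\frac{T^2}{3200\,\psi_j^2}.\tag{6}$$

**Each cell forces a pause.** Let $\mathcal E_j$ be the event that the policy takes step $a_{j+1}$ after spending at most $w_j$ rounds at the checkpoints in $[a_j,a_{j+1})$. On $\mu^{s,a_j}$ this event wastes $mh_j\ge4\psi_j$, while the regret is at most $\psi_j$. Its probability there is at most $1/4$.

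Stop the experiment when step $a_{j+1}$ is taken, when $w_j$ rounds have been spent in the cell, or when the horizon ends. Until then, $\mu^{s,a_j}$ and $\mu^{s,\nu}$ differ on at most $w_j$ observations, by at most $sh_j$ each. The Fact gives $\mathbb P(\mathcal E_j)\le1/2$ on $\mu^{s,\nu}$.

**The pauses accumulate.** On $\mu^{s,\nu}$, let
$$S=\sum_{j\in\mathcal J}(w_j-h_j),\qquad D=\sum_{j\in\mathcal J}(w_j-h_j)\mathbf 1\{\mathcal E_j^c\}.$$
Then $0\le D\le S$ and $\mathbb ED\ge S/2$. The concave function $\min\{\cdot,T/2\}$ lies above its chord on $[0,S]$, so $\mathbb E\min\{D,T/2\}\ge\frac12\min\{S,T/2\}$.

Each step $n\in(\nu/2,\nu]$ is either omitted or taken no earlier than round $n+D$. Hence
$$\psi(L)\ge\frac{\nu s}2\,\mathbb E\min\{D,T/2\}\ge\frac L{10}\min\Big\{\frac ST,\frac12\Big\}.$$
Since $\psi(L)<L/400$, it follows that $LS/T\le10\psi(L)$.

Finally, $f(x)=\mathbf 1\{\psi(x)\le Z/32\}\psi(x)^{-3}$ is nonincreasing, and $4ma_N\ge L/10$. By (6),
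$$\int_0^Lf\le10\int_0^{4ma_N}f\le10\sum_{j\in\mathcal J}\frac{4mh_j}{\psi_j^3}\le200\sum_{j\in\mathcal J}\frac1{\psi_j^2}\le\frac{CS}{T^2}.$$
Multiplying by $LT$ completes the proof. ∎

### C.2 Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, suppose the regret is at most $A\varphi(L(\mu))$ for a constant $A\ge1$. For large $T$, we have $A\varphi\le Z/32$ on $[0,L_0]$. Apply Theorem 2 to $\psi=A\varphi$ and any $L\le L_0$.

Its second alternative gives $LT\int_0^L\varphi^{-3}\le CA^4\varphi(L)$, as required.

Under its first alternative, $\gamma=\varphi(L)/L\ge1/(400A)$. Concavity gives $\varphi(x)\ge\max\{\sqrt T,\gamma x\}$ on $[0,L]$, so $T\int_0^L\varphi^{-3}\le3/(2\gamma)$. The ratio in the theorem is then at most $3/(2\gamma^2)\le CA^2$. ∎

### C.3 Proof of Theorem 4

Set
$$h=\lceil4B/m\rceil\le5B/m,\qquad \nu=\lfloor\bar L/(8m)\rfloor,\qquad s=\min\Big\{\frac1{2h^{3/2}},\frac m{2\nu}\Big\}.$$
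The hypotheses give $2h\le\bar L/(10m)\le\nu\le T/8$ and $s\ge4m/T$. The ramp $\mu^{s,\nu}$ takes values in $[0,1]$ and has learning cost at most $\nu(m+\nu s)\le\bar L$.

On the constant curve, the rule takes $h$ or more steps with probability at most $1/4$. For a stopping rule, this event is determined by the first $h$ rounds. Since $h(sh)^2\le1/4$, the Fact bounds its probability on the ramp by $1/2$.

With probability at least $1/2$, the rule therefore omits at least $\nu/2$ profitable steps. Thus $R\ge\nu Ts/8$. Substituting the two possible values of $s$ gives the claim. ∎

## D Proofs for Several Models

### D.1 Proof of Corollary 2

After $n_0$ steps, model 1 exceeds every other model by at least $\Delta/2$. It is selected except with probability $K\exp(-n_0\Delta^2/16)\le1/T$. A wrong selection therefore contributes at most 2 to the regret.

For $i\ne1$ we have $V_i(T)\le T\mu_1(n_0)\le V_1(T)+2n_0$. It thus suffices to compete with model 1.

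Let $T'=T-2Kn_0$. The payoff before PACE starts is at least $-Kn_0$. The shifted curve $\mu_1(n_0+\cdot)$ dominates $\mu_1$, so its optimal payoff over $T'$ rounds is at least $V_1(T')\ge V_1(T)-2Kn_0$. Its increments are no larger than those of $\mu_1$, so by (1) its learning cost is at most $L_1$.

Now apply Theorem 1 with horizon $T'$. Its bound is nondecreasing in both the horizon and the learning cost. All the additional terms are $O(\varphi(0))$. ∎

### D.2 Proof of Theorem 5(a)

**Policy.** We combine phased elimination [4] with doubling blocks of training [17]. Let $\lambda=\ln T$ and $h_i=\lceil B/m_i\rceil$. In phase $p=0,1,\dots$, put $w_p=2^p$ and $\zeta_p=2\sqrt{\lambda/w_p}$. To *evaluate* a model is to serve it frozen for $w_p$ rounds and average the rewards.

Initially all models are active. In phase $p$, process each active model $i$ as follows.

1. Evaluate it and set $H=h_i$.
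2. Finetune it for a block of $H$ steps and evaluate it again.
3. If the evaluation rose by more than $Hm_i/T+2\zeta_p$, call the block successful, double $H$ and return to Step 2.

At the end of the phase, remove each model whose last evaluation is more than $B/w_p+2\zeta_p$ below the best last evaluation among active models.

There are at most $T$ evaluations. With probability at least $1-2/T$, every completed evaluation is within its $\zeta_p$ of its mean. The complementary event contributes at most 4 to the regret. We work on the good event and bound the shortfall from $Tc_*$, where model $*$ has the largest limit.

**Training rounds.** The first step of a successful block has $T\delta_{i,n}>m_i$. By (1), the block starts below checkpoint $L_i/m_i$. A block starting at checkpoint $a$ has length at most $a+h_i$. Hence every successful block, and the block following it, ends by checkpoint $4L_i/m_i+3h_i$.

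Every other block has length $h_i$, and there is at most one such block per model in each of the $O(\lambda)$ phases. Each training round costs at most 2. The total cost of these rounds is at most $CK(L+B\lambda)/m$.

**Remaining improvement.** The last block of model $i$ in a completed phase $p$ is unsuccessful, so its true gain is at most $Hm_i/T+4\zeta_p$. By concavity, all later increments are at most $(m_i/T)(1+4\zeta_pT/B)$. Each of them therefore satisfies
$$\delta_{i,n}\le(1+4\zeta_pT/B)\min\{\delta_{i,n},m_i/T\}.$$
By (1) and the arithmetic–geometric mean inequality, the model's distance from its limit is at most
$$\frac LT+\frac{4\zeta_pL}B\le\kappa+\frac B{w_p},\qquad\text{where }\kappa=\frac LT+\frac{16\lambda L^2}{B^3}.\tag{7}$$

**Evaluation rounds.** Let $M_p$ be the largest current mean among active models at the end of phase $p$. A model attaining it is not removed, so $M_p$ is nondecreasing.

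While model $*$ is active, (7) gives $M_p\ge c_*-\kappa-B/w_p$. If it is removed in phase $p$, another active model exceeds its current mean by at least $B/w_p$. Then $M_q\ge c_*-\kappa$ for all $q\ge p$.

Every survivor of phase $p$ has mean at least $M_p-B/w_p-4\zeta_p$. In either case, each evaluation round of phase $p+1$ costs at most
$$\kappa+2B/w_p+4\zeta_p .$$
There are at most $\min\{T,CKw_p\lambda\}\le\sqrt{CTKw_p\lambda}$ such rounds. The last two terms therefore contribute at most $C\lambda(KB+\sqrt{KT})\le2C\lambda KB$ per phase. Evaluations in phase 0 cost at most $CK\lambda$. Summing over the phases and adding $T\kappa$ proves the bound. ∎

### D.3 Proof of Theorem 5(b)

Let $N_j$ and $n_j$ count the rounds and the finetuning steps given to model $j$.

**The term $K\bar L$.** This part uses a standard ramp construction [5, 9]. Put $\nu=\lfloor\bar L/4\rfloor$. In the null instance, every curve is $\min\{n,\nu\}/(4\nu)$. In instance $j$, curve $j$ is replaced by $\min\{n,2\nu\}/(4\nu)$.

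All learning costs are at most $3\nu\le\bar L$. In instance $j$ we have $V_j(T)/T\ge1/2-\bar L/T\ge3/8$. The payoff is at most $N_jV_j(T)/T+(T-N_j)/4$, so $R\ge\mathbb E[T-N_j]/8$.

Let $t_0=\min\{T,\lfloor K\nu/2\rfloor\}$. In the first $t_0$ rounds of the null instance, at most $K/2$ models are served more than $\min\{\nu,t_0/2\}$ times. Couple the noise and the policy's randomness across instances. For each remaining model $j$, the run on instance $j$ agrees with the null run through round $t_0$, so $T-N_j\ge t_0/2$. Averaging over $j$ gives an instance with
$$R\ge t_0/32\ge C^{-1}\min\{T,K\bar L\}.\tag{8}$$

**The term $T\bar L^2/B^3$.** Put $\Delta=\min\{m/4,\,10^{-6}\bar L^2/B^3\}$. Give model 1 the constant curve $1/2$ and all other models the constant curve $1/2-\Delta$. The regret is at most $KB$, so some $j\ne1$ has $\mathbb E[\Delta N_j+mn_j]\le2B$. The event $\mathcal E=\{\Delta N_j+mn_j\le8B\}$ has probability at least $3/4$.

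Now set $\nu=\lfloor\bar L/(2m)\rfloor\ge\bar L/(4m)$ and replace curve $j$ by
$$\tfrac12-\Delta+2\Delta\min\{n,\nu\}/\nu .$$
Its learning cost is at most $\nu(m+2\Delta)\le\bar L$.

Stop the experiment when the running value of $\Delta N_j+mn_j$ first exceeds $8B$, or at the horizon. By then, model $j$ has been observed at most $9B/\Delta$ times, always at checkpoints at most $8B/m$. The two means differ there by at most $64\Delta B/\bar L$. The squared differences sum to at most $36864\,\Delta B^3/\bar L^2<1/4$. By the Fact, $\mathbb P(\mathcal E)\ge1/2$ in the new instance.

On $\mathcal E$, the payoff is at most $T/2+8B$, while the oracle earns at least $T(1/2+\Delta)-\bar L$. Off $\mathcal E$, the payoff is still at most the oracle's. Since $8B\le\bar L$,
$$R\ge T\Delta/2-\bar L.\tag{9}$$

The bound (8) is at least $\bar L/C$, so it absorbs the subtracted term in (9). The larger of the two regrets is thus at least a constant multiple of $\min\{T,K\bar L\}+T\Delta$, which proves the claim. ∎
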